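\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb,booktabs}

\newcommand{\STS}{\mathcal{T}}
\newcommand{\pred}{\mathcal{P}}
\newcommand{\aut}{\mathcal{A}}
\newcommand{\gameEF}{\mathcal{G}^{\forall\exists}_{(\STS,\varphi,\pred)}}
\newcommand{\gameU}{\mathcal{G}^{\forall}_{(\STS,\varphi,\pred)}}
\newcommand{\safe}{\texttt{SAFE}}
\newcommand{\reach}{\texttt{REACH}}
\newcommand{\obs}{\mathit{obs}}
\newcommand{\proj}[2]{\langle #1\rangle_{#2}}

\begin{document}

\title{A Short Soundness Proof for Game-Based Verification Beyond $k$-Safety}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Short Soundness Proof for Verification Beyond $k$-Safety}
\institute{}
\maketitle

\begin{abstract}
A $\forall^*\exists^*$ hyperproperty asks that any choice of some executions of a system can be matched by further executions.
Beutner and Finkbeiner verify such properties, for bodies that are safety properties, by solving a finite game on a predicate abstraction of an infinite-state system.
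In this paper, we give a short proof of their main theorem: if the verifier wins the game, the property holds.
We keep their standing assumptions, namely that the predicates express the initial condition, the observation points, and the edges of the specification automaton, and that every candidate witness trace is observed infinitely often.
Their proof follows all copies of the system from one common observation point to the next.
Ours rests on one lemma about a single copy, which gives both the alignment of the traces and the fact that no copy is starved.
The proof allows any nonempty set of initial states and needs no preliminary treatment of $k$-safety.
\end{abstract}

\section{Introduction}

Many requirements on software compare several executions and are therefore hyperproperties \cite{ClarksonS08}.
Some of them, the $k$-safety properties, only forbid certain combinations of $k$ executions.
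Others demand that an execution \emph{exists}.
Generalized non-interference \cite{McCullough88} is of this kind, and so is the requirement that every sequence of outputs $o$ can also be produced with the secret $h$ fixed to zero:
\[
\forall \pi_1 : \mathit{out}.\ \exists \pi_2 : \mathit{out}.\ \Box\,(o_{\pi_1}=o_{\pi_2}\land h_{\pi_2}=0).
\]
The formula $\mathit{out}$ marks the \emph{observation points} at which the executions are compared.
The number of steps between two such points is unbounded and may differ between $\pi_1$ and $\pi_2$.

Beutner and Finkbeiner \cite{BF22} introduced the logic OHyperLTL for such properties, together with a finite game for $\forall^*\exists^*$ formulas with a safety body.
The game has one copy of the system per quantifier.
The verifier decides which copies move and restricts the moves of the existential copies, while an automaton checks the body.
Their main theorem \cite[Theorem~3]{BF22} states that this game is sound.

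\subsection{Soundness Beyond $k$-Safety}

A soundness proof has three tasks.
It must turn the abstract strategy into concrete steps (\emph{concretization}).
It must show that the automaton reads exactly the observed states of the resulting paths (\emph{alignment}).
And, since the verifier controls the schedule, it must show that all paths are infinite and that the automaton keeps reading (\emph{progress}).

Concretization follows directly from the definition of the game, and we take this step from \cite{BF22}.
Our simplification concerns the other two tasks.
We cut the play at the moves of \emph{one} copy and ignore the remaining copies.
Each completed piece contains one automaton step if the copy rests at an observation point, and none otherwise.
This is alignment.
The argument does not presuppose that the other copies ever move, so we can apply it to whichever copy moves infinitely often, and this gives progress.

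\subsection{Contributions and Structure}

We illustrate the idea in Section~\ref{sec:overview} and recall the setting and the game in Sections~\ref{sec:prelim} and~\ref{sec:game}.
Section~\ref{sec:sound} contains the entire proof, which uses no result from the literature.

\paragraph{Contributions.}
Under the standing assumptions of \cite{BF22}, we provide the following:
\begin{itemize}
\item We prove soundness of the unchanged game from a single lemma that yields both alignment and progress. Soundness for $k$-safety, on whose proof the original argument builds, becomes a corollary.
\item We cover two points that the proof in the appendix of \cite{BF22} leaves to the reader: progress, and systems with several initial states. If the formula has no universal quantifier, the system must have at least one initial state, since the statement is false otherwise.
\end{itemize}

\section{Overview: One Copy at a Time}\label{sec:overview}

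A play consists of \emph{moves}, in which some copies take a step, and \emph{reads}, in which the automaton consumes the current states of all copies.
Copy $i$ has a state $s_i$ and a flag $b_i$.
The flag is set when the copy moves and cleared by a read, so it says that the current state has not been read yet.

\begin{table}[t]
\caption{The beginning of a play with two copies. Each column shows the situation after the indicated step. Observation points are starred.}\label{tab:play}
\centering
\setlength\tabcolsep{1.5mm}
\begin{tabular}{lccccccc}
\toprule
 & start & move $\{1\}$ & read & move $\{1,2\}$ & move $\{2\}$ & read & move $\{1\}$\\
\midrule
$s_1$ & $x_0$ & $x_1^*$ & $x_1^*$ & $x_2^*$ & $x_2^*$ & $x_2^*$ & $x_3$\\
$b_1$ & $\top$ & $\top$ & $\bot$ & $\top$ & $\top$ & $\bot$ & $\top$\\
\midrule
$s_2$ & $y_0^*$ & $y_0^*$ & $y_0^*$ & $y_1$ & $y_2^*$ & $y_2^*$ & $y_2^*$\\
$b_2$ & $\top$ & $\top$ & $\bot$ & $\top$ & $\top$ & $\bot$ & $\bot$\\
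\bottomrule
\end{tabular}
\end{table}

Consider the first two rows of Table~\ref{tab:play}.
Copy~1 leaves $x_0$ unread, as only observation points can be read.
It may not leave $x_1^*$ or $x_2^*$ while its flag is set, so both states are read.
Neither is read twice, because the first read clears the flag.
The automaton thus receives $x_1^*x_2^*$ from copy~1.
To see this, we did not need the rows of copy~2, the strategy, or the type of either quantifier.

\section{Preliminaries}\label{sec:prelim}

The definitions in this section and the next are those of \cite{BF22}, phrased in terms of states instead of formulas.

\paragraph{Symbolic Transition Systems.}
We fix an interpretation of a first-order background theory and a system $\STS=(X,\mathit{init},\mathit{step})$.
Let $\Sigma$ be the possibly infinite set of \emph{states}, i.e., of assignments to the variables $X$.
A state is \emph{initial} if it satisfies $\mathit{init}$.
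We write $\mu\to\nu$ if the pair $(\mu,\nu)$ satisfies $\mathit{step}$.
A \emph{trace} is an infinite sequence $t(0)\to t(1)\to\cdots$ in which $t(0)$ is initial.
A state may have no successor or infinitely many.

\paragraph{Observation-based HyperLTL.}
For $k\geq1$ and $0\leq l\leq k$, we fix a formula
\[
\varphi=\forall\pi_1:\xi_1\ldots\forall\pi_l:\xi_l.\ \exists\pi_{l+1}:\xi_{l+1}\ldots\exists\pi_k:\xi_k.\ \phi,
\]
where each $\xi_i$ is a formula over $X$.
For a sequence $u$ of states, let $\proj{u}{i}$ be the subsequence obtained by deleting all states that violate $\xi_i$.
A trace $t$ is \emph{$i$-valid} if $\proj{t}{i}$ is infinite.
For a word $w$ over $\Sigma^k$, let $w|_i$ be the sequence of its $i$th components.

The body $\phi$ is a safety property of infinite words over $\Sigma^k$.
It is given by a deterministic symbolic safety automaton $\aut=(Q,q_0,\delta,B)$, whose edge formulas define a function $\delta:Q\times\Sigma^k\to Q$.
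A word is accepted if its run from $q_0$ avoids the bad states $B\subseteq Q$.

We have $\STS\models\varphi$ if, for every choice of $i$-valid traces $t_i$ for $i\leq l$, there are $i$-valid traces $t_i$ for $i>l$ such that $\aut$ accepts the word $w$ with $w|_i=\proj{t_i}{i}$ for all $i$.

\paragraph{Predicate Abstraction.}
Let $\pred$ be a set of $n$ predicates on $\Sigma^k$, and let $\mathbb{B}=\{\top,\bot\}$.
The abstraction $\alpha:\Sigma^k\to\mathbb{B}^n$ maps a tuple $s=(s_1,\ldots,s_k)$ to the truth values of the predicates.

\paragraph{Assumptions.}
We work under the following assumptions.
\begin{description}
\item[(A1)] The edge formulas of $\aut$ and, for each $i$, the formulas $\mathit{init}$ and $\xi_i$ applied to copy $i$ are equivalent to Boolean combinations of predicates in $\pred$.
\item[(A2)] For $i>l$, every trace of $\STS$ is $i$-valid.
\item[(A3)] If $l=0$, then $\STS$ has an initial state.
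\end{description}
The first two are the standing assumptions of \cite[Sections~5 and~6]{BF22}.
The third is implicit there, as the original proof supposes that there is exactly one initial state.
It cannot be omitted (Remark~\ref{rem:needed}).

For $\hat s\in\mathbb{B}^n$, we set $\obs(\hat s)_i=\top$ iff some $s$ with $\alpha(s)=\hat s$ has $s_i\models\xi_i$.
By (A1), $\obs(\alpha(s))_i=\top$ iff $s_i\models\xi_i$, and $\delta(q,\alpha(s)):=\delta(q,s)$ is well defined.

\section{Verification as a Game}\label{sec:game}

\paragraph{Valid Restrictions.}
A \emph{scheduling} is a nonempty set $M\subseteq\{1,\ldots,k\}$.
Given $s\in\Sigma^k$, a next state $s_i'$ for copy $i$ \emph{obeys} $M$ if either $i\in M$ and $s_i\to s_i'$, or $i\notin M$ and $s_i'=s_i$.
A set $A\subseteq\mathbb{B}^n$ is a \emph{valid restriction} for $(\hat s,M)$ if, for every $s$ with $\alpha(s)=\hat s$ and all $s'_1,\ldots,s'_l$ that obey $M$, there are $s'_{l+1},\ldots,s'_k$ that obey $M$ such that $\alpha(s')\in A$.

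\paragraph{Game Construction.}
In the game $\gameEF$, the verifier $\safe$ owns the nodes $(\hat s,q,b)\in\mathbb{B}^n\times Q\times\mathbb{B}^k$.
The refuter $\reach$ owns the nodes $(\hat s,q,b,M,A)$, where $M$ is a scheduling and $A\subseteq\mathbb{B}^n$.
The initial nodes are $(\alpha(s),q_0,\top^k)$ for all tuples $s$ of initial states.
There are three kinds of edges:
\begin{description}
\item[(1)] $(\hat s,q,b)\rightsquigarrow(\hat s,q,b,M,A)$ if $A$ is a valid restriction for $(\hat s,M)$ and every $i\in M$ has $b_i=\bot$ or $\obs(\hat s)_i=\bot$;
\item[(2)] $(\hat s,q,\top^k)\rightsquigarrow(\hat s,\delta(q,\hat s),\bot^k)$ if $\obs(\hat s)=\top^k$;
\item[(3)] $(\hat s,q,b,M,A)\rightsquigarrow(\hat s',q,b[i\mapsto\top]_{i\in M})$ if $\hat s'\in A$.
\end{description}
A \emph{play} is an infinite path from an initial node.
A \emph{strategy} $\sigma$ for $\safe$ selects an outgoing edge at each node of $\safe$, or at least at each one that can be reached from an initial node while following $\sigma$.
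Player $\safe$ \emph{wins} if there is a strategy $\sigma$ such that no play following $\sigma$ contains a node with $q\in B$.

\section{Soundness of the Game}\label{sec:sound}

\subsection{Plays as Seen by One Copy}

A \emph{concrete play} is a play in which every occurrence of a node $(\hat s,q,b)$ is annotated with a tuple $s\in\Sigma^k$ such that $\alpha(s)=\hat s$.
The first tuple must consist of initial states, and each step from a tuple $s$ to the next tuple $s'$ must be one of the following:
\begin{itemize}
\item a \emph{read}: rule \textbf{(2)} is applied, and $s'=s$;
\item a \emph{move}: rules \textbf{(1)} and \textbf{(3)} are applied with a scheduling $M$, and all $s_i'$ obey $M$.
\end{itemize}
A concrete play determines $k+1$ finite or infinite words.
The word $w$ lists the tuples $s$ at the reads.
The word $u_i$ is the path of copy $i$: it lists the first value of $s_i$ and then its value after each move with $i\in M$.

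\begin{lemma}\label{lem:copy}
Assume (A1), and consider a concrete play and a copy $i$.
If $u_i$ or $w$ is infinite, then $u_i$ is a trace of $\STS$ and $w|_i=\proj{u_i}{i}$.
\end{lemma}

\begin{proof}
The moves that schedule $i$ cut the play into \emph{stays}, one for each position of $u_i$.
Every stay begins with $b_i=\top$.
During a stay, $s_i$ is constant and only reads change $b_i$.
A read requires $b_i=\top$ and sets $b_i=\bot$, so a stay contains at most one read.
Hence $u_i$ is at least as long as $w$, and is infinite under either hypothesis.
Thus $u_i$ is a trace, and every stay is ended by a move that schedules~$i$.

A stay with $s_i\not\models\xi_i$ contains no read, by rule \textbf{(2)}.
A stay with $s_i\models\xi_i$ can only be ended when $b_i=\bot$, by rule \textbf{(1)}, so it contains a read.
The reads therefore list the positions of $u_i$ that satisfy $\xi_i$, once each and in order.
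\qed
\end{proof}

\subsection{Correctness}

\begin{theorem}[{\cite[Theorem~3]{BF22}}]\label{thm:main}
Assume (A1)--(A3). If $\safe$ wins $\gameEF$, then $\STS\models\varphi$.
\end{theorem}

\begin{proof}
Fix a winning strategy $\sigma$ and an $i$-valid trace $t_i$ for each $i\leq l$.
We build a concrete play that follows $\sigma$.
Start each copy $i\leq l$ in $t_i(0)$ and the other copies in any initial state; $t_1(0)$ is one if $l\geq1$, and (A3) provides one if $l=0$.
Whenever $\sigma$ selects rule \textbf{(2)}, perform a read.
Whenever $\sigma$ selects $(M,A)$, advance each scheduled copy $i\leq l$ by one step along $t_i$ and keep the other copies $i\leq l$ in place.
As $A$ is valid, this extends to a tuple $s'$ that obeys $M$ and has $\alpha(s')\in A$.
Let $\reach$ choose $\alpha(s')$, and continue from $s'$.
In the resulting concrete play,
\[
\text{every infinite $u_i$ is an $i$-valid trace,}\tag{$*$}
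\]
because it equals $t_i$ if $i\leq l$, and by (A2) if $i>l$.

Each of the infinitely many steps extends one of the words $w,u_1,\ldots,u_k$, so one of them is infinite.
If $u_j$ is infinite, then $w|_j=\proj{u_j}{j}$ by Lemma~\ref{lem:copy}, and this word is infinite by $(*)$.
So $w$ is infinite in any case, and Lemma~\ref{lem:copy} applies to all copies: every $u_i$ is a trace with $w|_i=\proj{u_i}{i}$.
In particular, every $u_i$ is $i$-valid, and $u_i=t_i$ for $i\leq l$.

The component $q$ of the play starts in $q_0$ and changes only at reads, where it becomes $\delta(q,s)$.
It thus goes through the run of $\aut$ on $w$, and it avoids $B$ because $\sigma$ is winning.
Hence $\aut$ accepts $w$, and $u_{l+1},\ldots,u_k$ are the required witnesses.
\qed
\end{proof}

\begin{remark}\label{rem:needed}
Neither (A2) nor (A3) can simply be deleted.
Take $\mathit{step}=\top$ and the body $\top$, with $B=\emptyset$, so that $\safe$ wins.
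For $\mathit{init}=\top$, the formula $\exists\pi:\bot.\ \top$ is false and only (A2) is violated.
For $\mathit{init}=\bot$, the formula $\exists\pi:\top.\ \top$ is false and only (A3) is violated.
\end{remark}

\begin{remark}
As suggested in \cite[Remark~1]{BF22}, one can replace (A2) by a stronger winning condition: for each $i>l$, every play following $\sigma$ must also have $\obs(\hat s)_i=\top$ infinitely often.
Our proof covers this variant, since it uses (A2) only for $(*)$.
Indeed, if $i>l$ and $u_i$ is infinite, then all stays of copy $i$ are finite, so infinitely many of them have $s_i\models\xi_i$.
\end{remark}

\paragraph{The Case of $k$-Safety.}
For $l=k$, Beutner and Finkbeiner also define a game $\gameU$ without restrictions.
There, $\safe$ selects only $M$, and $\reach$ may choose any element of
\[
\mathit{post}(\hat s,M)=\{\alpha(s')\mid \alpha(s)=\hat s\text{ and all $s_i'$ obey $M$ from $s$}\}.
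\]

\begin{corollary}[{\cite[Theorem~2]{BF22}}]
Assume $l=k$ and (A1). If $\safe$ wins $\gameU$, then $\STS\models\varphi$.
\end{corollary}

\begin{proof}
For $l=k$, (A2) and (A3) are vacuous and $\mathit{post}(\hat s,M)$ is a valid restriction.
Adding it to each scheduling chosen by a winning strategy for $\gameU$ gives a winning strategy for $\gameEF$.
Theorem~\ref{thm:main} applies.
\qed
\end{proof}

\section{Related Work}

\paragraph{The Original Proof.}
The game, Theorem~\ref{thm:main}, and the extraction of concrete successors from valid restrictions (the first paragraph of our proof) are due to Beutner and Finkbeiner \cite{BF22}.
Their proof first treats $k$-safety.
It gives a non-terminating program with a position counter for each trace and establishes three properties of its loop.
It then indexes the program variables by the automaton steps and observes that, at the $j$th such step, every counter points to the $j$th observation on its trace.
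A second program adapts this to existential quantifiers, assuming a unique initial state.
The need for (A2) is pointed out in their Remark~1, but the proof does not argue that the $j$th automaton step exists for every $j$.
Completing it along those lines takes a further argument that each round between two reads terminates.

Our proof has no rounds and never relates the positions of two copies.
Lemma~\ref{lem:copy} replaces both the analysis of the counters and the termination argument.
This comparison refers to the appendix of the arXiv version of \cite{BF22}.
There is also a journal version \cite{BF25a}, whose proofs we have not examined.

\paragraph{Games for $\forall^*\exists^*$ Properties.}
Coenen et al.~\cite{CoenenFST19} proposed to resolve existential trace quantifiers by strategies, and \cite{BF22p} proves soundness of such a game by running the strategy on prefixes of the universal traces.
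These games are synchronous, so alignment and progress are automatic.
Itzhaky et al.~\cite{ItzhakySV} encode $\forall^*\exists^*$ verification with schedulings as Horn clauses.
Their encoding is proved correct relative to the game semantics of \cite{BF22}, whereas Theorem~\ref{thm:main} concerns the passage from the game to traces.
A later game for asynchronous HyperLTL \cite{BF25b} makes the verifier responsible for fair stuttering, and its soundness proof also simulates the strategy with position indices.

\paragraph{Coinductive Proofs.}
Correnson and Finkbeiner \cite{CorrensonF25} give a mechanized coinductive proof system for $\forall^*\exists^*$ properties with a safety body.
One step of their basic relation takes each system to its next observable event, so alignment is part of the definition.
To derive Theorem~\ref{thm:main} in this way, one would first have to assemble the interleaved moves of the game into such steps and show that each of them is completed.

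\paragraph{Reductions and Abstraction.}
Schedulings that depend on an abstract state were used for $k$-safety by Shemer et al.~\cite{ShemerGSV19}.
As noted in \cite{BF22}, valid restrictions are the hyper-must edges of abstract games \cite{AlfaroGJ04}.
Describing a synchronized run by its projections to the individual components is a classical idea, found for example in the trace semantics of CSP \cite{Hoare85}.
Lemma~\ref{lem:copy} applies this view to the plays of the game.

\section{Conclusion}

We have given a short proof that the game of Beutner and Finkbeiner is sound for $\forall^*\exists^*$ formulas with a safety body, under their standing assumptions and the necessary condition (A3).
The proof comes down to one fact about a single copy: each state it leaves has been read once if it is an observation point, and has not been read otherwise.
It would be interesting to see whether similar arguments simplify the soundness proofs of games in which the observation points are not fixed in advance.

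\end{document}
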